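# A SHORT PROOF OF THE $L_1$-RISK BOUND FOR MINIMUM $L_1$-PENALIZED DISTANCE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F_n$ be the empirical distribution function (df) of an i.i.d. sample from an $(m+1)$-times differentiable df $F$ with density $f$. Let $\hat F_n$ minimize $\|F_n-G\|_1+\beta\|G^{(m+1)}\|_1$ over a class of $(m+1)$-times differentiable functions which includes all such df's. We give a short, self-contained proof of Gajek's bound on $\mathrm E\|\hat F_n^{(i)}-F^{(i)}\|_1$, $i=1,\dots,m$, assuming only that $\int\sqrt f$ and $\|f^{(m)}\|_1$ are finite. The proof writes $F$ as a mixture of local pieces and compares $\hat F_n$ with the same mixture taken with empirical weights. This comparison function is an unbiased df, so no higher-order kernel and no bias calculation are needed.

**1. Introduction.** Let $X_1,\dots,X_n$ be independent observations with df $F$ and density $f$, and let $F_n$ be their empirical df. Fix an integer $m\ge1$ and a class $\mathscr F$ of $(m+1)$-times differentiable functions on the line which contains every $(m+1)$-times differentiable df. For $\beta>0$ put

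$$d_n(G)=\|F_n-G\|_1+\beta\|G^{(m+1)}\|_1 .$$

A *minimum penalized distance* (MPD) *estimator* with tolerance $\varepsilon\ge0$ is a measurable choice of $\hat F_n\in\mathscr F$ such that

$$d_n(\hat F_n)\le\inf_{G\in\mathscr F}d_n(G)+\varepsilon. \tag{1}$$

Exact minimizers correspond to $\varepsilon=0$. The derivatives of $\hat F_n$ estimate $f$ and its derivatives.

Estimators of this kind were studied for the supremum norm in [9] and [11], and for $L_p$-norms in [5]; we rely on [6] for this history. The $L_1$-risk of (1) was bounded by Gajek [6, Theorem 2.1], who takes $\mathscr F$ to consist of df's if $m\le2$ and of measure generating functions if $m>2$. Both classes are covered by our assumption on $\mathscr F$. His proof, the only one we know, compares $\hat F_n$ with a kernel estimator having $m$ vanishing moments. It combines Theorem 2.1 of [5] with three bias–variance calculations.

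This note gives a simpler proof. We keep the plan of [5] and [6]: find a function $G$ with small $d_n(G)$, and then interpolate between $\hat F_n-G$ and its highest derivative. What changes is $G$. Since it occurs only in the proof, it may depend on $F$, and we choose it to be a df with $\mathrm EG=F$. The argument then needs one calculus lemma and the variance of a sample mean.

The results are stated in Section 2. Section 3 compares the two proofs and names the sources of the ideas. The proofs are in the Appendix.

**2. The $L_1$-rate of convergence.** Throughout, $F$ is $(m+1)$-times differentiable, and

$$S=\int\sqrt f,\qquad M=\|F^{(m+1)}\|_1 .$$

THEOREM 2.1. *There is a constant $C$, depending only on $m$, with the following property. If $S$ and $M$ are finite and $\hat F_n$ satisfies* (1), *then for all $n\ge1$, $\beta>0$ and $i=1,\dots,m$*

$$\mathrm E\|\hat F_n^{(i)}-F^{(i)}\|_1\le C\beta^{-i/(m+1)}\left\{S\left[\frac{\beta^{1/(m+1)}}{n}\right]^{1/2}+\beta M+\varepsilon\right\}. \tag{2}$$

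In [6] the tails of $F$ are controlled by assuming that, for some $L$ and $t>0$,

$$\int|F(x+y)-F(x)|^{1/2}dx\le L|y|^{1/2}\qquad\text{whenever }|y|<t. \tag{3}$$

Dividing by $|y|^{1/2}$ and letting $y\to0$, we get $S\le L$ from Fatou's lemma. (This inequality is also noted in [6, Lemma 3.1].) Gajek's theorem is therefore a special case of Theorem 2.1.

COROLLARY 2.2 (Theorem 2.1 of [6]). *Let* (3) *hold, let $M<\infty$, and let $\hat F_n$ minimize $d_n$ over $\mathscr F$ with $\beta=\beta(n)>0$. Then for every $n$ and $i=1,\dots,m$*

$$\mathrm E\|\hat F_n^{(i)}-F^{(i)}\|_1\le\beta^{-i/(m+1)}\left\{H_1\left[\frac{\beta^{1/(m+1)}}{n}\right]^{1/2}+\beta H_2\right\},$$

*where $H_1=CL$ and $H_2=CM$.*

If $S$ and $M$ are finite, $\beta$ is a constant multiple of $n^{-(m+1)/(2m+1)}$ and $\varepsilon=O(\beta)$, then (2) gives the rate $n^{-(m+1-i)/(2m+1)}$. For $i=1$ this is the optimal rate $n^{-m/(2m+1)}$ (see [4]).

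As in [6], the constants can be written down; this is done at the end of the Appendix. We do not claim that they are numerically as small as those of [6]. The separate $L_2$-bound of that paper is not considered here.

**3. Some comments.** The proof in [6] rests on the inequality $d_n(\hat F_n)\le d_n(F_h)$, where $F_h$ is the kernel estimator. For $m\ge2$ the kernel has zero second moment and so takes negative values. Thus $F_h$ need not be monotone, and for $m=2$, where the minimization is over df's, the inequality needs a justification that [6] does not supply. Our comparison function is always a df. The question therefore does not arise, and the minimization may be restricted to df's for every $m$.

The assumption $S<\infty$ is strictly weaker than (3), even when $M<\infty$. Let $\varphi$ be the bump function of the Appendix, let $w_k=k^{-1/(2m)}$, and take

$$f(x)=c\sum_{k\ge1}k^{-2}w_k^{-1}\varphi\big((x-3k)/w_k\big),$$

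where $c$ is the normalizing constant. Then $S$ and $M$ are multiples of the convergent series $\sum k^{-1}w_k^{1/2}$ and $\sum k^{-3/2}$. However, for $0<y<1$ and all large $k$ we have $F(x+y)-F(x)\ge ck^{-2}$ on $[3k-3y/4,\,3k-y/4]$. Hence the integral in (3) diverges.

The ingredients of our proof are known in other settings. Smoothing a measure and then passing to conditional laws, so that a prescribed distribution is preserved, is the device of Bindini and De Pascale [2] in optimal transport; see [1, Section 5]. Our $G$ is a partition-of-unity version of it. It can also be viewed as one EM update [3] of mixture weights, started at the true weights. Lemma A.1 is a local inequality of Gagliardo–Nirenberg type [8], proved by the usual reduction to polynomials; see [7, Section 2.1] for a related argument. Taking the better of a first-moment and a second-moment bound, as in (9), is standard in $L_1$ density estimation [4]. Our contribution is the use of this $G$ in problem (1), together with the estimates (10) and (11).

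## APPENDIX

We use the standard fact that an everywhere differentiable function with integrable derivative is absolutely continuous [10, Theorem 7.21]. The proof is unchanged if "$(m+1)$-times differentiable" is understood throughout as "having a locally absolutely continuous $m$-th derivative".

Let $\varphi$ be the convolution of the indicator of $[-\frac12,\frac12]$ with a fixed even $C^\infty$ density supported in that interval. For integer $k$ put $\varphi_k(x)=\varphi(x-k)$ and $I_k=[k-1,k+1]$. Then $\varphi_k$ is smooth and vanishes outside $I_k$, and

$$0\le\varphi_k\le1,\qquad\int\varphi_k=1,\qquad\sum_k\varphi_k=1 .$$

By the Cauchy–Schwarz inequality,

$$N_k(u):=\Big(\int\varphi_k\sqrt{|u|}\Big)^2\le\int\varphi_k|u|. \tag{4}$$

LEMMA A.1. *There is $A=A(m)\ge1$ such that, if $r\in\{m,m+1\}$ and $u^{(r-1)}$ is absolutely continuous on $I_k$, then*

$$\sum_{j=0}^r\int_{I_k}|u^{(j)}|\le A\Big(N_k(u)+\int_{I_k}|u^{(r)}|\Big). \tag{5}$$

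*Proof.* We may take $k=0$. On the polynomials of degree less than $r$, the functional $N_0$ is continuous, homogeneous of degree one, and positive except at zero. By compactness of the unit sphere, there is $\kappa=\kappa(r)$ such that all these polynomials satisfy

$$\sum_{j<r}\int_{I_0}|P^{(j)}|\le\kappa N_0(P). \tag{6}$$

Let $P$ be the Taylor polynomial of $u$ at $0$ of degree $r-1$, and let $b=\int_{I_0}|u^{(r)}|$. Repeated integration from $0$ gives $|u^{(j)}-P^{(j)}|\le b$ on $I_0$ for $j<r$. In particular $\sqrt{|P|}\le\sqrt{|u|}+\sqrt b$ there, so $N_0(P)\le2N_0(u)+2b$. The left-hand side of (5) is thus at most $2\kappa N_0(u)+(2\kappa+2r+1)b$. ∎

**Proof of Theorem 2.1.** It suffices to treat $\beta=1$. Indeed, let $h=\beta^{1/(m+1)}$, divide the observations by $h$, and replace each function $G(x)$ by $G(hx)$. Then $d_n/h$ becomes the criterion with $\beta=1$. The quantities $S$, $M$, $\varepsilon$ become $h^{-1/2}S$, $h^mM$, $\varepsilon/h$, and the left-hand side of (2) is multiplied by $h^{i-1}$. So (2) for the rescaled problem is equivalent to (2) for the original one.

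*The comparison function.* Put

$$p_k=\int\varphi_k\,dF,\qquad\hat p_k=\int\varphi_k\,dF_n,\qquad q_k=\int\varphi_k\sqrt f,\qquad b_k=\int_{I_k}|f^{(m)}|,$$

and $e_k=q_k/\sqrt n+b_k$. Note that

$$\Delta:=\sum_ke_k=S/\sqrt n+2M .$$

From now on we omit the indices with $p_k=0$; for them $\varphi_kf=0$ and, almost surely, $\hat p_k=0$. Let $G_k$ be the df with density $\varphi_kf/p_k$. Then $F=\sum_kp_kG_k$, and we define

$$G=\sum_k\hat p_kG_k .$$

Almost surely this is a finite convex combination of $(m+1)$-times differentiable df's, so $G\in\mathscr F$.

*Estimates for one piece.* Let $B=2^mA\max_{0\le j\le m}\|\varphi^{(j)}\|_\infty$. Since $\|\varphi\|_\infty\ge\frac12$, we have $B\ge A$. Leibniz's rule and (5), with $u=f$ and $r=m$, give

$$p_k\|G_k^{(i)}\|_1=\|(\varphi_kf)^{(i-1)}\|_1\le B(q_k^2+b_k),\qquad i=1,\dots,m+1. \tag{7}$$

Taking $i=1$ in (7), and using $q_k^2\le p_k$ from (4), we obtain respectively

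$$p_k\le B(q_k^2+b_k)\qquad\text{and}\qquad\|G_k^{(i)}\|_1\le B(1+b_k/p_k). \tag{8}$$

If $\xi$ is a measurable function with $|\xi|\le\varphi_k$, then $\mathrm E|\xi(X_1)|\le p_k$ and $\mathrm E\,\xi(X_1)^2\le p_k$. Therefore

$$\mathrm E\Big|\int\xi\,d(F_n-F)\Big|\le\min\big\{2p_k,\sqrt{p_k/n}\big\}\le4Be_k. \tag{9}$$

The last step follows from the first inequality in (8): if $b_k\le q_k^2$, then $\sqrt{p_k/n}\le\sqrt{2B}\,q_k/\sqrt n$, and otherwise $2p_k\le4Bb_k$.

*The derivatives of $G$.* For $i=1,\dots,m+1$ we have $G^{(i)}-F^{(i)}=\sum_k(\hat p_k-p_k)G_k^{(i)}$, the sum being locally finite. By (9) with $\xi=\varphi_k$, the quantity $\mathrm E|\hat p_k-p_k|$ is at most $4Be_k$ and also at most $2p_k$. Hence (8) yields

$$\mathrm E\|G^{(i)}-F^{(i)}\|_1\le B\sum_k(4Be_k+2b_k)\le6B^2\Delta. \tag{10}$$

*The distance from $G$ to $F_n$.* Write

$$G(x)-F_n(x)=\sum_k\int\xi_{k,x}\,dF_n,\qquad\xi_{k,x}(z)=\varphi_k(z)\big(G_k(x)-\mathbf 1\{z\le x\}\big).$$

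Here $|\xi_{k,x}|\le\varphi_k$, and $\int\xi_{k,x}\,dF=0$ by the definition of $G_k$. Moreover, $\xi_{k,x}$ vanishes identically when $x\notin I_k$. Applying (9) and integrating over $x\in I_k$, we get

$$\mathrm E\|G-F_n\|_1\le\sum_k8Be_k\le8B\Delta. \tag{11}$$

*Conclusion.* By (11), and by (10) with $i=m+1$,

$$\mathrm E\,d_n(G)\le8B\Delta+6B^2\Delta+M\le15B^2\Delta .$$

Apply (5) to $u=\hat F_n-G$ with $r=m+1$, use (4), and sum over all integers $k$. The intervals $I_k$ cover almost every point twice, so for $i=1,\dots,m$

$$\|u^{(i)}\|_1\le A\big(\|u\|_1+\|u^{(m+1)}\|_1\big)\le A\big(d_n(\hat F_n)+d_n(G)\big)\le A\big(2d_n(G)+\varepsilon\big).$$

The second step is the triangle inequality, and the third is (1). Taking expectations and adding (10), we arrive at

$$\mathrm E\|\hat F_n^{(i)}-F^{(i)}\|_1\le A(30B^2\Delta+\varepsilon)+6B^2\Delta\le72B^3\big(S/\sqrt n+M+\varepsilon\big).$$

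This is (2) for $\beta=1$, with $C=72B^3$. ∎

*Remark.* The only constant not given explicitly above is $\kappa$ in (6), and one may take $\kappa=700r^5(2r^2)^{r-1}$. To see this, let $a$ be the maximum of $|P|$ on $J=[-\frac12,\frac12]$. Markov's inequality for polynomials gives $|P^{(j)}|\le(2r^2)^ja$ on $J$. So $|P|\ge a/2$ on a subinterval of $J$ of length $1/(4r^2)$. Since $\varphi\ge\frac12$ on $J$, it follows that $N_0(P)\ge a/(128r^4)$. On the other hand, expanding at $0$ shows that the left-hand side of (6) is at most $2er(2r^2)^{r-1}a$. This proves the claim, and $A=2\kappa(m+1)+2m+3$, with $\kappa$ evaluated at $r=m+1$, is admissible in Lemma A.1.
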